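# Careful Step Normalization Is Optimal among Stateless Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax theory is given for stateless stochastic optimization methods, meaning those whose step is a fixed, possibly randomized, function of the stochastic gradients drawn at the current iterate. One method is required to reach prescribed accuracies across a family of smooth nonconvex problem classes that may differ in scaling and noise level. Under an ordering condition on the family, an explicit formula is proved for the number of iterations that this requires, up to constant factors in that number and in the accuracies. The optimum is attained by a stochastic gradient step whose length is a suitable function of the norm of the stochastic gradient. For two problem classes, and for an interval of noise levels, this function can be taken to be the three-piece rule TRish of Curtis, Scheinberg, and Shi. In particular, one setting of TRish has the optimal rate $K^{-1/2}$ on noiseless problems and the rate $K^{-1/6}$ on noisy ones. No stateless method improves on this pair of rates, and a stochastic gradient method with the first rate does not converge under noise, whatever its stepsize schedule.

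## 1 Introduction

With a stepsize tuned to the smoothness of the objective and the variance of the noise, the stochastic gradient (SG) method finds approximate stationary points as quickly as any first-order method can [1, 10]. The worst-case value of modifying its step must therefore be sought in situations where these quantities are uncertain.

Curtis, Scheinberg, and Shi [7] proposed one such modification, called TRish. It takes an SG step with a large stepsize when the stochastic gradient is small, an SG step with a small stepsize when it is large, and a normalized step in between. They argued that this makes the method less sensitive to the problem at hand, and their experiments support that view. Their theorems, however, only place TRish on a par with SG. This leaves two questions. How much insensitivity can normalization provide? Could some other function of the stochastic gradient provide more?

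The purpose of this paper is to answer both questions for methods with fixed parameters. We describe the uncertainty by a family of *regimes*. Regime $j$ has a Lipschitz constant $L_j$, an initial optimality gap $\Delta_j$, a noise level $\sigma_j$, and a tolerance $\epsilon_j$ for the gradient norm, the smallest tolerance being $\epsilon_0$. We prove that the number of iterations that one stateless method needs in order to serve all regimes is

$$
K_*=\frac{\Delta_0}{\epsilon_0^2}\,\sup_j\ L_j\Big(1+\frac{\sigma_j^2}{\epsilon_j^2}\Big)\exp\Big(-\int_{\epsilon_0}^{\epsilon_j}\omega(t)\,\frac{dt}{t}\Big),
\qquad
\omega(t)=\min\Big\{1,\ \inf_i\ \epsilon_i\Big(\frac1t+\frac{t}{\sigma_i^2}\Big)\Big\},
\tag{1.1}
$$

up to constant factors in $K_*$ and in the tolerances. The upper bound uses one stochastic gradient per iteration and only rescales it. The lower bound holds for every randomized function of any fixed number of stochastic gradients. It thus covers clipping, sign and quantized updates, per-sample normalization, robust aggregation, and normalization of one sample by an independent one. The formula has three main consequences.

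- For two regimes, TRish is optimal. It can be polynomially faster than SG with any stepsize schedule.
- If only an upper bound on the noise level is known, then after $K$ iterations the best stateless method loses a factor of order $K^{1/10}$ in accuracy relative to tuned SG. TRish attains this factor. SG with a constant stepsize loses at least order $K^{1/8}$.
- If the scaling of the objective is known only within a factor $\kappa$, then the iteration count grows by the factor $\kappa^{1-\Theta(\epsilon/\sigma)}$. At high accuracy, no stateless method removes much of the dependence on scaling.

The bias caused by normalization has been studied before, mostly for one algorithm at a time. Examples in which a rare large gradient misleads the method appear in [7, 11, 16], and such examples are the starting point of our lower bound. Koloskova, Hendrikx, and Stich [13] determine the bias of clipping, and lower bounds for normalized SG are given in [12, 19]. The closest work is that of Crawshaw and Liu [6], who prove a lower bound for updates $x_{k+1}=x_k-\alpha(g_k)g_k$ on one class of problems with relaxed smoothness and affine noise. We treat a larger class of updates and whole families of problem classes, and we obtain a matching upper bound. The idea of optimizing the nonlinearity goes back to Polyak and Tsypkin [15], whose theory is asymptotic and concerns symmetric noise. Further convergence guarantees for TRish and its variants can be found in [3, 8, 17]. To our knowledge, no optimality property of its step was known.

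In the broader literature, unknown parameters are handled by accumulating information, as in AdaGrad [9, 18], or by searching over parameter values [2, 20]. Limits on such adaptation are studied in [2, 5]. Methods that keep state are outside our lower bound, which measures what is lost without state. Nonlinear rules that change with the iteration counter are also outside it.

The paper is organized as follows. The algorithm is described in §2. Matching upper and lower bounds are proved in §3. In §4 we evaluate (1.1) in the three situations above, and in §5 we conclude. All norms are Euclidean, and no attempt is made to optimize numerical constants.

## 2 Algorithm

We consider the minimization of $f:\mathbb R^n\to\mathbb R$ using unbiased estimates of its gradient. A *regime* is a tuple $(L_j,\Delta_j,\sigma_j,\epsilon_j)$ with $\sigma_j\ge0$ and the other entries positive. The user specifies a finite or infinite family of regimes, indexed by $j\in\mathcal J$, in which regime $0$ has the smallest tolerance. The algorithm is not told which regime holds. Define

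$$
N_j:=1+\frac{\sigma_j^2}{\epsilon_j^2},\qquad
\omega_j(t):=\epsilon_j\Big(\frac1t+\frac t{\sigma_j^2}\Big),\qquad
\omega_*:=\inf_{j\in\mathcal J}\omega_j,\qquad
\omega:=\min\{1,\omega_*\},
$$

where $\omega_j\equiv\infty$ if $\sigma_j=0$. For a measurable function $u:(0,\infty)\to[0,1]$, let

$$
I_u(s,t):=\int_s^t u(r)\,\frac{dr}{r}
\qquad\text{and}\qquad
K(u):=\frac{\Delta_0}{\epsilon_0^2}\sup_{j\in\mathcal J}L_jN_j\,e^{-I_u(\epsilon_0,\epsilon_j)} .
$$

We write $I:=I_\omega$. The quantity in (1.1) is $K_*=K(\omega)$.

### 2.1 Algorithm Description

The stepsize in Algorithm 1 decreases with the norm of the stochastic gradient. The function $u$ is its rate of decrease on a logarithmic scale.

> **Algorithm 1** (Step normalization at rate $u$)
>
> 1. Choose $x_1$ and a measurable function $u$ with $0\le u\le\omega$ and $K(u)<\infty$.
> 2. Define $\displaystyle \eta(t):=\frac{\Delta_0}{12\,\epsilon_0^2K(u)}\exp\big(-I_u(\epsilon_0,\max\{t,\epsilon_0\})\big)$ for $t\ge0$.
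> 3. For $k=1,2,\dots$, generate a stochastic gradient $g_k$ and set $x_{k+1}\leftarrow x_k-\eta(\|g_k\|)\,g_k$.

The choice $u=0$ gives SG. The choice $u=1$, when permitted, normalizes every stochastic gradient of norm at least $\epsilon_0$. If $u$ is the indicator function of an interval $[1/\gamma_1,1/\gamma_2]\subset[\epsilon_0,\infty)$, then

$$
\eta(t)=\alpha\min\{\gamma_1,\max\{1/t,\gamma_2\}\}\quad\text{with}\quad \alpha=\eta(0)/\gamma_1 .
$$

This is exactly TRish with constant parameters $(\alpha,\gamma_1,\gamma_2)$.

The following variant of the example in [7] motivates the restriction $u\le\omega$.

**Example 2.1.** *Let $n=1$, and let $g_k$ take the values $t$ and $-s$ with probabilities $\frac{s}{s+t}$ and $\frac t{s+t}$. Its mean is zero and its variance is $st$, but*
$$
\mathbb E[\eta(|g_k|)g_k]=\tfrac{st}{s+t}\big(\eta(t)-\eta(s)\big).
$$
*If $st>\sigma_j^2$, this distribution can still be used with probability $\sigma_j^2/(st)$, with $g_k=0$ otherwise. Hence a relative change $z$ in $\eta$ between $s=t/2$ and $t$ acts like a spurious gradient of order $z\min\{t,\sigma_j^2/t\}$. For this to be of order $\epsilon_j$ or smaller, $z$ must be of order $\omega_j(t)$ or smaller.*

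With $u=\omega$, Algorithm 1 lowers the stepsize as quickly as this example allows, subject to the step length being nondecreasing. We show next that nothing better can be done.

## 3 Convergence Analysis

A problem *belongs to regime $j$* if it satisfies the next two assumptions. We write $\mathbb E_k$ for expectation conditional on the history before the samples of iteration $k$ are drawn.

**Assumption 3.1.** The gradient of $f$ is $L_j$-Lipschitz, and $f(x_1)-\inf f\le\Delta_j$.

**Assumption 3.2.** The stochastic gradients drawn in iteration $k$ are conditionally independent and identically distributed. Each such sample $g$ satisfies $\mathbb E_k[g]=\nabla f(x_k)$ and $\mathbb E_k\|g-\nabla f(x_k)\|^2\le\sigma_j^2$.

For a single sample, this is the noise assumption of [7] with $M_1=\sigma_j^2$ and $M_2=1$.

A *stateless method with $m$ samples* specifies, for each dimension, a measurable map $\Phi$ and iterates

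$$
x_{k+1}=x_k-\Phi(g_{k,1},\dots,g_{k,m},\zeta_k).
$$

Here the $\zeta_k$ are identically distributed random seeds, independent of each other and of the current and past samples. The map may depend on the family of regimes and on the horizon $K$. It need not be continuous, bounded, odd, or parallel to its inputs. We measure a method by

$$
\mathcal E_j:=\sup\ \frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|,
$$

where the supremum is over all problems in regime $j$, in all dimensions.

Our last assumption concerns the family. It says that regime $0$ requires the longest travel, that the tolerances are not trivially large, and that regimes with little noise are ordered consistently with the rest.

**Assumption 3.3.** With $\ell:=\Delta_0/\epsilon_0$, the following hold for all $i,j\in\mathcal J$.

1. $\epsilon_0\le\epsilon_j$, $\ \Delta_j/\epsilon_j\le\ell$, and $\ 2\epsilon_j/L_j\le\ell$.
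2. If $\sigma_j<\epsilon_j$ and $\epsilon_i\le\epsilon_j$, then $\epsilon_i/L_i\le\epsilon_j/L_j$.

If all regimes share $(L,\Delta)$, the assumption reduces to $2\epsilon_0\epsilon_j\le L\Delta$. If they are rescalings of one regime, it reduces to $2\epsilon_0^2\le L_0\Delta_0$.

### 3.1 An Upper Bound for Normalized Steps

We first bound the expected decrease in one iteration. Let $\psi(t):=t\eta(t)$ denote the step length.

**Lemma 3.4.** *On every problem in regime $j$, the iterates of Algorithm 1 satisfy*

$$
\mathbb E_k[f(x_{k+1})]-f(x_k)\le-\tfrac1{12}\,\psi(\epsilon_j)\big(\|\nabla f(x_k)\|-387\epsilon_j\big).
$$

*Proof.* Drop the index $j$ from $L_j,\sigma_j,\epsilon_j,N_j$. By construction, $LN\eta(\epsilon)\le\frac1{12}$ and

$$
\eta(s)e^{-I_u(s,t)}\le\eta(t)\le\eta(s)\qquad\text{for }0<s\le t. \tag{3.1}
$$

Since $u\le1$, the function $\psi$ is nondecreasing. Since $\eta$ is nonincreasing, $\psi$ is also subadditive. Put

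$$
\mu:=\nabla f(x_k),\quad y:=\|\mu\|,\quad r:=\|g_k\|,\quad v:=\psi(\epsilon),\quad \bar\eta:=\eta(\max\{y,\epsilon\}).
$$

We claim that

$$
\mu^T\mathbb E_k[\eta(r)g_k]\ge\tfrac16\bar\eta y^2-32\epsilon v. \tag{3.2}
$$

We may assume $y>0$. For any $s>0$, unbiasedness gives

$$
\mu^T\mathbb E_k[\eta(r)g_k]\ge\eta(s)y^2-y\,\mathbb E_k\big[r\,|\eta(r)-\eta(s)|\big]. \tag{3.3}
$$

The monotonicity of $\eta$ and $\psi$ implies $r|\eta(r)-\eta(y)|\le\eta(y)|r-y|$. Since $\mathbb E_k|r-y|\le\sigma$, taking $s=y$ in (3.3) gives the lower bound $\psi(y)(y-\sigma)$. If $y\ge2\sigma$, this is at least $\frac12\bar\eta y^2$. If $y<2\sigma\le2\epsilon$, it is at least $\bar\eta y^2-2\epsilon v$. In both cases (3.2) holds.

In the remaining case, $y<2\sigma$ and $\epsilon<\sigma$, and we take $s=\sigma$. Integrating $u\le\omega_j$ gives

$$
I_u(r,\sigma)\le\epsilon/r\quad\text{for }0<r\le\sigma,
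\qquad
I_u(\sigma,r)\le\epsilon r/\sigma^2\quad\text{for }r\ge\sigma.
$$

Hence, by (3.1), $\eta(\epsilon)\le e\,\eta(\sigma)$ and

$$
r\,|\eta(r)-\eta(\sigma)|\le
\begin{cases}
\psi(\epsilon)\le e\,\epsilon\,\eta(\sigma)&\text{if }r\le\epsilon,\\
r(e^{\epsilon/r}-1)\,\eta(\sigma)\le e\,\epsilon\,\eta(\sigma)&\text{if }\epsilon\le r\le\sigma,\\
\epsilon\,\eta(\sigma)\,r^2/\sigma^2&\text{if }r\ge\sigma.
\end{cases}
$$

As $\mathbb E_k[r^2]\le5\sigma^2$, the right-hand side of (3.3) is at least

$$
\eta(\sigma)(y^2-8\epsilon y)\ge\eta(\sigma)\big(\tfrac12y^2-32\epsilon^2\big).
$$

Since $\bar\eta/e\le\eta(\sigma)\le\eta(\epsilon)$, this proves (3.2).

Next, $\psi(r)\le\psi(y)+\psi(\|g_k-\mu\|)$. Moreover, $\psi(y)^2\le\bar\eta^2y^2+v^2$, and $\psi(t)^2\le v^2(1+t^2/\epsilon^2)$ for all $t$. Therefore

$$
\tfrac L2\,\mathbb E_k[\psi(r)^2]\le L\bar\eta^2y^2+L(1+N)v^2\le\tfrac1{12}\bar\eta y^2+\tfrac16\epsilon v .
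$$

By smoothness and (3.2), the expected decrease in $f$ is at least $\frac1{12}(\bar\eta y^2-386\epsilon v)$. The result follows from $\bar\eta y^2\ge v(y-\epsilon)$. ∎

**Theorem 3.5.** *Under Assumption 3.3, for every $K$ and every $j\in\mathcal J$, Algorithm 1 satisfies*

$$
\mathcal E_j\le\Big(387+144\,\frac{K(u)}{K}\Big)\epsilon_j .
$$

*In particular, with $u=\omega$ and $K\ge K_*$, one has $\mathcal E_j\le531\epsilon_j$ in all regimes simultaneously.*

*Proof.* Taking total expectations in Lemma 3.4 and summing over $k$ gives $\mathcal E_j\le387\epsilon_j+12\Delta_j/(K\psi(\epsilon_j))$. Now use $\psi(\epsilon_j)\ge\psi(\epsilon_0)=\ell/(12K(u))$ and $\Delta_j\le\ell\epsilon_j$. ∎

### 3.2 A Lower Bound for All Stateless Methods

The main result of this subsection is Theorem 3.9. We associate with an arbitrary stateless method an effective stepsize, which is a function of the size of one sample. We then show that accuracy forces this function to obey the restrictions built into Algorithm 1.

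Fix a stateless method with $m$ samples and a horizon $K$, and let

$$
a:=\frac1{1200\,m^3},\qquad\vartheta:=10^{-6},\qquad\theta_m:=\vartheta a .
$$

Through the proof of Theorem 3.9, we suppose that Assumption 3.3 holds and that

$$
\mathcal E_j\le\theta_m\epsilon_j\quad\text{for all }j\in\mathcal J. \tag{3.4}
$$

We test the method in dimension one on the convex functions $f_{L,G}$ defined by $f_{L,G}(0)=0$ and $f_{L,G}'(x)=\max\{-G,\min\{Lx,G\}\}$. All distributions below are finitely supported on $\mathbb R$. We write $[t]$ for the point mass at $t$, and $U_t:=\frac12([t]+[-t])$.

Let $S:=\Phi(g_1,\dots,g_m,\zeta)$ and $\chi(s):=\max\{-\ell,\min\{s,\ell\}\}$. Define the truncated mean step

$$
D(P):=\mathbb E[\chi(S)],\qquad g_1,\dots,g_m\text{ independent with distribution }P .
$$

Let $D'_P(t)$ be the sum over $i\in\{1,\dots,m\}$ of the same expectation with $g_i$ replaced by $t$. This is the influence function of $D$. For distributions $P$ and $Q$, the map $z\mapsto D(P+z(Q-P))$ is a polynomial of degree at most $m$, and its derivative at $0$ is $\int D'_P\,d(Q-P)$. Define

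$$
\begin{aligned}
\phi_P(t)&:=\tfrac12\big(D'_P(t)-D'_P(-t)\big), &
\mathcal P_j&:=\{P:\ |\mathbb E_P g|\le a\epsilon_j,\ \mathbb E_P g^2\le\sigma_j^2\},\\
\beta_j(t)&:=\sup_{P\in\mathcal P_j}|\phi_P(t)|/t, &
H_j&:=\beta_j(\epsilon_j).
\end{aligned}
$$

The set $\mathcal P_j$ is convex, and $\beta_j$ is finite because $|\phi_P|\le m\ell$. The function $\beta_j$ is the effective stepsize. We call regime $j$ *noisy* if $\sigma_j\ge\epsilon_j$.

The first lemma says that the method must move when it sees a small constant gradient.

**Lemma 3.6.** *One has $K\ge2$. If all samples equal $a\epsilon_0$, then*

$$
|\mathbb E\chi(S)|+\frac{\mathbb E[\chi(S)^2]}{\ell}\ge\frac{\ell}{20K}.
$$

*Proof.* Take $f=f_{L_0,a\epsilon_0}$, $x_1=\ell$, and exact gradients. This problem belongs to regime $0$, and $f'=a\epsilon_0$ on $[\ell/2,\infty)$. Hence $K=1$ contradicts (3.4).

Until the iterates leave $[\ell/2,\infty)$, they coincide with a random walk whose increments are independent copies of $-S$. Suppose that the stated inequality fails. Then the probability that one of the first $K$ increments exceeds $\ell$ in magnitude is at most $K\mathbb E[\chi(S)^2]/\ell^2<\frac1{20}$. The truncated increments have total drift less than $\ell/20$ in magnitude. By Kolmogorov's inequality, their centered partial sums reach $9\ell/20$ in magnitude with probability less than $\frac14$. Thus all $K$ iterates lie in $[\ell/2,\infty)$ with probability at least $0.7$. This gives $\mathcal E_0\ge0.7a\epsilon_0$, contrary to (3.4). ∎

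The second lemma bounds the drift and the fluctuations of the method in terms of $H_j$. It follows from the requirement that the method remain near a minimizer.

**Lemma 3.7.** *Let regime $j$ be noisy. Put $\delta:=a\epsilon_j/L_j$ and $v:=a\epsilon_jH_j$. Let $w(s):=\min\{s^2/\delta,|s|,\ell\}$, and let $J(P):=\mathbb E[w(S)]$ when the samples are drawn independently from $P$. Then*

$$
v\ge\frac{\ell}{50K},\qquad\text{and}\qquad |D(P)|\le3v,\quad J(P)\le v\quad\text{for all }P\in\mathcal P_j .
$$

*Proof.* Drop the index $j$, and note that $\delta\le\ell$.

*Step 1: a problem built from $P$.* Fix $P\in\mathcal P$ with mean $\mu$, and let $q:=1/(4m^2)$. For $|y|\le a\epsilon$, define

$$
P^y:=(1-q)P+qU_\epsilon+\frac{y-(1-q)\mu}{2\epsilon}\big([\epsilon]-[-\epsilon]\big).
$$

This is a distribution in $\mathcal P$ with mean $y$, and $P^y\ge(1-q)P+\frac q2U_\epsilon$. Consequently $|P^y-P^0|\le aU_\epsilon\le P^0/(150m)$. Also, $\frac{d}{dy}D(P^y)=\phi_{P^y}(\epsilon)/\epsilon$. With $D_0:=D(P^0)$ and $J_0:=J(P^0)$, we obtain

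$$
\tfrac12J_0\le J(P^y)\le2J_0,\qquad J(P)\le2J_0,\qquad|D(P^y)-D_0|\le H|y| . \tag{3.5}
$$

Run the method on $f=f_{L,a\epsilon}$ from $x_1=0$, drawing the samples at $x$ from $P^{f'(x)}$. This problem belongs to the regime. With $d(x):=\min\{|x|/\delta,1\}$ we have $|f'|=a\epsilon d$, so (3.4) gives

$$
\frac1K\sum_{k=1}^K\mathbb E[d(x_k)]\le\vartheta. \tag{3.6}
$$

*Step 2: two test functions.* Let $h_1$ be even and $h_2$ be odd, with $h_1(0)=h_2(0)=0$ and

$$
h_1'(x)=\min\Big\{\frac x\delta,\ 1,\ \frac{(\ell+\delta-x)_+}{\delta}\Big\}\ \text{ for }x\ge0,\qquad h_2'(x)=1-d(x).
$$

Each $h_i$ has oscillation at most $\ell$, satisfies $|h_i|\le\ell d$ and $|h_i'|\le1$, and has a $1/\delta$-Lipschitz derivative. Define the remainder

$$
R_i(x,s):=h_i(x-s)-h_i(x)+h_i'(x)\chi(s).
$$

Its magnitude is at most $\min\{s^2/(2\delta),2|s|\}$ when $|s|\le\ell$, and at most $2\ell$ otherwise. Hence $|R_i(x,s)|\le2w(s)$.

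We claim that $R_1(x,s)\ge\frac14w(s)$ when $|x|\le\delta/32$. If $|s|\le\delta/2$, then $R_1=s^2/(2\delta)=\frac12w(s)$. If $|s|>\delta/2$, then $\delta\le4w(s)$ and $|\chi(s)|\le2w(s)$. Since $h_1\ge\frac12w$ everywhere, it follows that

$$
R_1(x,s)\ge\frac{w(s)}2-\frac{\delta}{32}-\frac{\delta}{2048}-\frac{w(s)}{16}\ge\frac{w(s)}4 .
$$

Together with $R_1\ge-2w$, this shows that $R_1(x,s)\ge(\frac14-72d(x))\,w(s)$ for all $x$ and $s$. Using (3.5) and $|h_1'|\le d$, we get

$$
\begin{aligned}
\mathbb E_k[h_1(x_{k+1})]-h_1(x_k)&\ge\tfrac18J_0-d(x_k)\,(144J_0+|D_0|+v),\\
\big|\mathbb E_k[h_2(x_{k+1})]-h_2(x_k)+D_0\big|&\le4J_0+d(x_k)\,(|D_0|+v).
\end{aligned}
\tag{3.7}
$$

*Step 3: averaging.* The weights $p_k:=2(K-k)/(K(K-1))$, for $1\le k\le K$, sum to one and are at most $2/K$. By (3.6), $\sum_kp_k\mathbb E[d(x_k)]\le2\vartheta$. Summation by parts gives

$$
\Big|\sum_{k=1}^Kp_k\,\mathbb E[h_i(x_{k+1})-h_i(x_k)]\Big|=\frac{2}{K(K-1)}\Big|\sum_{k=1}^K\mathbb E[h_i(x_k)]\Big|\le\frac{4\vartheta\ell}K .
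$$

Averaging (3.7) with these weights therefore yields

$$
J_0\le16\vartheta(144J_0+|D_0|+v)+\frac{32\vartheta\ell}K,
\qquad
|D_0|\le4J_0+2\vartheta(|D_0|+v)+\frac{4\vartheta\ell}K .
$$

Since $\vartheta=10^{-6}$, these inequalities imply

$$
J_0+|D_0|\le E:=10^{-3}\,(v+\ell/K). \tag{3.8}
$$

*Step 4: returning to $P$.* Let $V:=\sup_{\mathcal P}|D|\le\ell$. We use A. A. Markov's inequality: a polynomial of degree at most $m$ that is bounded in magnitude by $V$ on $[0,1]$ has derivative bounded in magnitude by $2m^2V$ there. Applied on the segment from $P$ to $U_\epsilon$, it gives

$$
|D(P)-D(P^{(1-q)\mu})|\le2m^2qV=V/2.
$$

With (3.5) and (3.8), this gives $|D(P)|\le V/2+v+E$ and $J(P)\le2E$. As $P$ was arbitrary, $V\le2v+2E$.

Finally, $[a\epsilon_0]\in\mathcal P$ and $\chi^2/\ell\le w$, so Lemma 3.6 gives $\ell/(20K)\le2v+4E$. This implies $v\ge\ell/(50K)$. Hence $E\le0.051v$, and the other two bounds follow. ∎

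We can now show that the effective stepsize is bounded below, is bounded above, and varies slowly.

**Lemma 3.8.** *If regime $j$ is noisy, then*

$$
\frac{24\,\ell}{K\epsilon_j}\le H_j\le\frac1{4L_jN_j} \tag{3.9}
$$

*and, for all $s,t>0$,*

$$
|\beta_j(t)-\beta_j(s)|\le\frac{H_j}{200}\big(\omega_j(s)+\omega_j(t)\big). \tag{3.10}
$$

*Proof.* We keep the notation of Lemma 3.7 and its proof. The lower bound in (3.9) follows from $v\ge\ell/(50K)$ and $a\le1/1200$.

To prove (3.10), let $p:=\min\{1,\sigma^2/(st)\}$ and

$$
Q:=(1-p)[0]+p\Big(\tfrac s{s+t}[t]+\tfrac t{s+t}[-s]\Big).
$$

Both $Q$ and its reflection $\bar Q$ about the origin lie in $\mathcal P$. For $P\in\mathcal P$, apply Markov's inequality on the segments from $P$ to $Q$ and from $P$ to $\bar Q$, and subtract the derivatives at $P$. Since $|D|\le3v$ on $\mathcal P$, this gives

$$
\frac{2p\,st}{s+t}\,\Big|\frac{\phi_P(t)}t-\frac{\phi_P(s)}s\Big|=\Big|\int D'_P\,d(Q-\bar Q)\Big|\le12m^2v .
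$$

Now $1/p\le1+st/\sigma^2$, and

$$
\epsilon\Big(\frac1s+\frac1t\Big)\Big(1+\frac{st}{\sigma^2}\Big)=\omega_j(s)+\omega_j(t).
$$

Hence $|\phi_P(t)/t-\phi_P(s)/s|\le6m^2aH(\omega_j(s)+\omega_j(t))$. Since $6m^2a\le\frac1{200}$, taking suprema over $P$ proves (3.10).

For the upper bound in (3.9), let $b:=\sigma^2/\epsilon$. Then $\omega_j(b)=\omega_j(\epsilon)\le2$, so by (3.10) some $P\in\mathcal P$ has $|\phi_P(b)|\ge\frac12Hb$. The distribution

$$
\tilde P:=\Big(1-\frac1{2m}\Big)P+\frac1{2m}\Big(\big(1-\tfrac\epsilon b\big)[0]+\tfrac\epsilon b\,U_b\Big)
$$

lies in $\mathcal P$. In $J(\tilde P)$, keep only the terms in which one sample comes from the component $U_b$ and all others come from $P$. Since $w(s)\ge|\chi(s)|-\delta/4$ and $(1-\frac1{2m})^{m-1}\ge\frac12$, we find that

$$
a\epsilon H\ge J(\tilde P)\ge\frac{\epsilon}{4mb}\Big(|\phi_P(b)|-\frac{m\delta}4\Big).
$$

Thus $(\frac12-4ma)Hb\le m\delta/4$, and so $Hb\le m\delta\le\epsilon/(8L)$. As $N\le2\sigma^2/\epsilon^2$, this gives $H\le1/(4LN)$. ∎

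It remains to carry these restrictions from one regime to the next without losing a constant factor at each transition. For regimes that are not noisy, we also use the following result of Carmon, Duchi, Hinder, and Sidford [4, Theorem 2].

> There is a universal constant $c_0>0$ with the following property. If $K<c_0L\Delta/\epsilon^2$, then for every randomized first-order algorithm with exact gradients there is a function, with $L$-Lipschitz gradient and initial gap at most $\Delta$, on which all of the first $K$ iterates have gradient norm above $\epsilon$ with probability at least $\frac12$.

**Theorem 3.9.** *There is a universal constant $c>0$ such that, under Assumption 3.3, any stateless method with $m$ samples that satisfies $\mathcal E_j\le\theta_m\epsilon_j$ for all $j\in\mathcal J$ has $K\ge cK_*$.*

*Proof.* Let $T_j:=(\ell/\epsilon_0)L_jN_je^{-I(\epsilon_0,\epsilon_j)}$, so that $K_*=\sup_jT_j$.

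*Step 1: one doubling.* For a noisy regime $i$, define the nondecreasing function

$$
\Psi_i(t):=\max\Big\{\frac\ell K,\ \sup_{0<s\le t}s\beta_i(s)\Big\}.
$$

Suppose that $z:=\omega_i(t)\le4$. Then $t\ge\epsilon_i/4$. Since $\omega_i(\epsilon_i)\le2$, (3.10) gives $\beta_i(t)\ge H_i/2$, and then (3.9) gives $t\beta_i(t)\ge\ell/K$. Because $s\omega_i(s)$ increases with $s$, (3.10) also shows that $s\beta_i(s)\le t\beta_i(t)+H_itz/100$ for $s\le t$. Therefore

$$
\Psi_i(t)\le(1+0.02z)\,t\beta_i(t). \tag{3.11}
$$

Since $\omega_i(2t)\le2z$, one more application of (3.10) gives $\beta_i(2t)\ge(1-0.03z)\beta_i(t)$. Hence

$$
\Psi_i(2t)\ge2e^{-0.08z}\,\Psi_i(t). \tag{3.12}
$$

*Step 2: a nested sequence of regimes.* Fix a noisy regime $j$. Let $t_r:=2^r\epsilon_0$ for $r=0,\dots,\bar r$, where $t_{\bar r}\le\epsilon_j<2t_{\bar r}$. We build a finite set $\mathcal L$ of noisy regimes, starting with $j$ itself.

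For each $r$ with $\omega_*(t_r)<2$, choose $i$ with $\omega_i(t_r)<\min\{2,\frac32\omega_*(t_r)\}$. This regime is noisy, because $\omega_i\ge2\epsilon_i/\sigma_i$. There are two cases, and in both we use $t_r\le\epsilon_j\le\sigma_j$.

- If $\epsilon_i>\epsilon_j$, then $\omega_j(t_r)\le2\omega_i(t_r)$, and we add nothing.
- If $\epsilon_i\le\epsilon_j$, we add regime $i$ with $\sigma_i$ replaced by $\min\{\sigma_i,\sigma_j\}$. This at most doubles $\omega_i(t_r)$. The modified regime is still noisy and contains no new problems, so the preceding lemmas apply to it.

Let $i(r)$ minimize $\omega_i(t_r)$ over $i\in\mathcal L$, and let $z_r$ be the minimum. Whenever $\omega_*(t_r)<2$, we have $z_r\le\min\{4,3\omega_*(t_r)\}$.

The function $t\omega_i(t)=\epsilon_i+(\epsilon_i/\sigma_i^2)t^2$ is affine in $t^2$. Along the lower envelope of these affine functions, slopes are nonincreasing and intercepts are nondecreasing. Thus $\epsilon_{i(r)}$ and $\sigma_{i(r)}$ are nondecreasing in $r$, and

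$$
\mathcal P_{i(0)}\subseteq\dots\subseteq\mathcal P_{i(\bar r)}\subseteq\mathcal P_j,
\qquad\text{so that}\qquad
\Psi_{i(0)}\le\dots\le\Psi_{i(\bar r)}\le\Psi_j .
$$

*Step 3: noisy regimes.* We claim that, for $r<\bar r$,

$$
\Psi_{i(r+1)}(t_{r+1})\ge2e^{-I(t_r,t_{r+1})}\,\Psi_{i(r)}(t_r).
$$

Note that $\omega_*\ge\frac12\omega_*(t_r)$ on $[t_r,t_{r+1}]$. If $\omega_*(t_r)\ge2$, then $I(t_r,t_{r+1})=\log2$, and the claim follows from monotonicity. Otherwise $I(t_r,t_{r+1})\ge\frac12\omega_*(t_r)\log2\ge0.08z_r$, and the claim follows from (3.12).

Multiplying these inequalities, and then using (3.11) at $t=\epsilon_j$ and (3.9), we obtain

$$
\frac{\epsilon_j}{2\epsilon_0}\,e^{-I(\epsilon_0,\epsilon_j)}\,\frac\ell K\le\Psi_j(\epsilon_j)\le2\epsilon_jH_j\le\frac{\epsilon_j}{2L_jN_j}.
$$

That is, $T_j\le K$.

*Step 4: the other regimes.* Suppose that $\sigma_j<\epsilon_j$, so that $N_j<2$. If $\omega=1$ on $[\epsilon_0,\epsilon_j]$, then Assumption 3.3(2) and the result quoted from [4] give

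$$
T_j\le\frac{2\ell L_j}{\epsilon_j}\le\frac{2L_0\Delta_0}{\epsilon_0^2}\le\frac{2K}{c_0}.
$$

Otherwise, let $t_*$ be the supremum of $\{t\in[\epsilon_0,\epsilon_j]:\omega(t)<1\}$. Choose $t\ge t_*/2$ in this set, and choose $i$ with $\omega_i(t)<1$. Then regime $i$ is noisy and $\epsilon_i<t<N_i\epsilon_i$. Since $\omega=1$ on $(t_*,\epsilon_j]$,

$$
e^{-I(\epsilon_0,\epsilon_j)}\le e^{-I(\epsilon_0,\epsilon_i)}\,\frac{t_*}{\epsilon_j}\le e^{-I(\epsilon_0,\epsilon_i)}\,\frac{2N_i\epsilon_i}{\epsilon_j}.
$$

Assumption 3.3(2) gives $L_j\epsilon_i/\epsilon_j\le L_i$, so $T_j\le4T_i\le4K$.

The theorem follows with $c=\min\{\frac14,\frac{c_0}2\}$. ∎

Theorems 3.5 and 3.9 together show that step normalization matches any stateless method in all regimes at once.

**Corollary 3.10.** *Suppose that a stateless method with $m$ samples has $\mathcal E_j\le e_j$ for all $j\in\mathcal J$ after $K$ iterations, and that Assumption 3.3 holds with $\epsilon_j:=e_j/\theta_m$. Then Algorithm 1 with $u=\omega$, using one sample per iteration and the same $K$, has $\mathcal E_j\le Cm^3e_j$ for all $j\in\mathcal J$, where $C$ is a universal constant.*

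*Proof.* Theorem 3.9 gives $K_*/K\le1/c$. Now apply Theorem 3.5. ∎

## 4 Algorithm Parameter Selection

We now evaluate $K_*$ for three kinds of uncertainty and identify an optimal $u$ for each. The number $m$ of samples is fixed throughout this section. "Optimal" is meant in the sense of Theorems 3.5 and 3.9, that is, up to constant factors in the iteration count and the tolerances.

### 4.1 Two Regimes

With two regimes, the three pieces of TRish are all that is needed. Each linear piece serves one regime, and the normalized piece joins them.

**Theorem 4.1.** *Let $\mathcal J=\{0,1\}$ satisfy Assumption 3.3, and let*

$$
K_{\rm TR}:=\frac{\Delta_0}{\epsilon_0^2}\max\Big\{L_0N_0,\ L_1N_1\min\Big\{1,\frac{N_0\epsilon_0}{\epsilon_1}\Big\}\Big\}.
$$

*Then $K_*\le K_{\rm TR}\le e^2K_*$. For $K\ge K_{\rm TR}$, TRish with*

$$
\gamma_1=\frac1{N_0\epsilon_0},\qquad\gamma_2=\min\Big\{\gamma_1,\frac1{\epsilon_1}\Big\},\qquad\alpha=\frac{N_0\Delta_0}{12\,\epsilon_0K_{\rm TR}}
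$$

*has $\mathcal E_j\le531\epsilon_j$ in both regimes. It is therefore optimal among stateless methods.*

*Proof.* Let $u$ be the indicator function of $[N_0\epsilon_0,\epsilon_1]$. If this interval is empty, then $u=0$ and TRish reduces to SG. Both $\omega_0$ and $\omega_1$ are at least one on the interval, so $u\le\omega$. Algorithm 1 with this $u$ is the stated instance of TRish, and $K(u)=K_{\rm TR}$. Finally, integrating $\omega\le\omega_0$ gives $I(\epsilon_0,N_0\epsilon_0)\le2$. Hence $0\le I(\epsilon_0,\epsilon_1)-I_u(\epsilon_0,\epsilon_1)\le2$. ∎

For comparison, we give a bound for SG that allows an arbitrary schedule.

**Theorem 4.2.** *Let $2\epsilon_0^2\le L_0\Delta_0$. Suppose that SG with predetermined stepsizes $\eta_k\ge0$ has $\mathcal E_0<\epsilon_0$. Then*

$$
\mathcal E_1\ge\frac{L_1\Delta_0\,\sigma_1}{2K\epsilon_0^2}.
$$

*If the stepsize is constant and $L_1=L_0$, then also $\mathcal E_1\ge\frac1{11}\sigma_1\sqrt{L_0\Delta_0/(K\epsilon_0^2)}$.*

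*Proof.* On $f_{L_0,\epsilon_0}$ with $x_1=\ell=\Delta_0/\epsilon_0$ and exact gradients, some iterate must leave $[\ell/2,\infty)$. Hence $\sum_{k<K}\eta_k>\Delta_0/(2\epsilon_0^2)$.

Now take $f(x)=\frac12L_1x^2$, $x_1=0$, and symmetric additive noise $\pm\sigma_1$. Then $\mathbb E|f'(x_{k+1})|\ge L_1\eta_k\sigma_1$, which proves the first bound.

For a constant stepsize $\eta$, put $z:=L_0\eta$, so that $z\ge L_0\Delta_0/(2K\epsilon_0^2)\ge1/K$. Use Gaussian noise of variance $\sigma_1^2$ on the same quadratic. Then $f'(x_k)$ is a centered Gaussian with variance $z^2\sigma_1^2\sum_{i=0}^{k-2}(1-z)^{2i}$. The terms with $i<1/(4z)$ are at least $\frac12$, so this variance is at least $z\sigma_1^2/8$ for $k>\lceil K/4\rceil$. These indices account for at least half of the iterations. Thus $\mathcal E_1\ge\frac12\sqrt{2/\pi}\,\sigma_1\sqrt{z/8}$, which proves the second bound. ∎

**Example 4.3.** *Let $L_j=\Delta_j=1$, $\sigma_0=0$, and $\sigma_1=1$, with $\epsilon_0\le\epsilon_1\le\frac12$. Then $K_*$ is of order*
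$$
\max\{\epsilon_0^{-2},\ \epsilon_0^{-1}\epsilon_1^{-3}\}.
$$
*Suppose that error $O(K^{-\lambda})$ is required on noiseless problems, where $\frac14\le\lambda\le\frac12$. The resulting error on noisy problems is as follows.*

| Method | Error under noise | At $\lambda=\frac12$ |
|---|---|---|
| TRish | $O(K^{-(1-\lambda)/3})$ | $O(K^{-1/6})$ |
| Any stateless method | $\Omega(K^{-(1-\lambda)/3})$ | $\Omega(K^{-1/6})$ |
| SG, constant stepsize | $\Omega(K^{-(1-2\lambda)/2})$ | $\Omega(1)$ |
| SG, any schedule | $\Omega(K^{-(1-2\lambda)})$ | $\Omega(1)$ |

*TRish is polynomially better than constant-stepsize SG for every $\lambda>\frac14$, and than every SG schedule for $\lambda>\frac25$.*

### 4.2 Unknown Noise Level

Suppose next that $L$ and $\Delta$ are known and that $\sigma$ may be anywhere in $[0,\bar\sigma]$. Let $\epsilon_{\rm det}:=\sqrt{L\Delta/K}$. When $\sigma$ is known, the optimal error is of order

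$$
\epsilon^{\rm opt}_\sigma:=\max\{\epsilon_{\rm det},\sqrt{\epsilon_{\rm det}\,\sigma}\},
$$

and tuned SG attains it [1, 10]. Define the *loss* of a method to be $\sup_{\sigma\le\bar\sigma}\mathcal E_\sigma/\epsilon_\sigma^{\rm opt}$.

**Theorem 4.4.** *Fix $L,\Delta,\bar\sigma>0$ and let $\Sigma:=\bar\sigma/\epsilon_{\rm det}$. For all sufficiently large $K$, the smallest loss of a stateless method is of order $\Sigma^{1/5}$, hence of order $K^{1/10}$. This order is attained by TRish with*

$$
1/\gamma_1=\Sigma^{1/5}\epsilon_{\rm det},\qquad 1/\gamma_2=\Sigma^{2/5}\epsilon_{\rm det},
$$

*and $\alpha$ given by Algorithm 1. SG with a constant stepsize has loss at least $\frac15\Sigma^{1/4}$.*

*Proof.* Rescale the objective so that $\epsilon_{\rm det}=1$, which means $L\Delta=K$ and $\bar\sigma=\Sigma$. For $1\le R\le\Sigma^{1/5}$, consider the tolerances $\epsilon_\sigma:=R\max\{1,\sqrt\sigma\}$. Assumption 3.3 holds for large $K$, since $2R^2\sqrt\Sigma\le K$. For every $\sigma$ we have $\omega_\sigma(t)\ge R/\sqrt t$. Taking $\sigma=t$ shows that $\omega(t)\le2R/\sqrt t$ for $1\le t\le\Sigma$.

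For the upper bound, take $R=\Sigma^{1/5}$ and let $u$ be the indicator function of $[R,R^2]$, on which $\omega=1$. A regime with $\sigma\le R^2$ contributes at most $2K/R^2$ to the supremum defining $K(u)$. A regime with $\sigma\ge R^2$ contributes at most $2K\sigma/R^5$. So $K(u)\le2K$, and Theorem 3.5 bounds the loss by $675R$.

For the lower bound, note that $I(R,R\sqrt\Sigma)\le\log R+4$ and $N_\Sigma\ge\Sigma/R^2$. Hence $K_*\ge e^{-4}K\Sigma/R^5$. Given a method with loss $R_0$, put $R:=\max\{1,R_0/\theta_m\}$. Either $R>\Sigma^{1/5}$, or Theorem 3.9 applies and gives $R^5\ge ce^{-4}\Sigma$. For large $K$, it follows that $R_0=\Omega(\Sigma^{1/5})$.

Finally, suppose that constant-stepsize SG has loss $R_0\le\Sigma^{1/4}$. Theorem 4.2 with $\epsilon_0=2R_0$ and $\sigma_1=\Sigma$ gives $R_0\sqrt\Sigma\ge\Sigma/(22R_0)$, and so $R_0\ge\frac15\Sigma^{1/4}$. ∎

### 4.3 Unknown Scaling

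The motivation given in [7] is that gradients have no natural scale. Our last result determines how far a stateless method can compensate for this.

**Theorem 4.5.** *Let $2\epsilon^2\le L\Delta$ and $\sigma\ge2\epsilon$. For the regimes $(sL,s\Delta,s\sigma,s\epsilon)$ with $s\in[1,\kappa]$, one has $K_*\le K(u)\le eK_*$, where*

$$
u\equiv\frac{2\epsilon}\sigma\qquad\text{and}\qquad K(u)=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\,\kappa^{\,1-2\epsilon/\sigma}.
$$

*Thus a step proportional to $g_k/\max\{\epsilon,\|g_k\|\}^{2\epsilon/\sigma}$ is optimal among stateless methods.*

*Proof.* We have $\omega_s(t)=s\epsilon/t+t\epsilon/(s\sigma^2)\ge2\epsilon/\sigma$, with equality at $s=t/\sigma$. Hence $u\le\omega$, with equality on $[\sigma,\kappa\sigma]$. For $t\le\sigma$, taking $s=1$ gives $\omega(t)\le\epsilon/t+\epsilon/\sigma$. It follows that $0\le I(\epsilon,s\epsilon)-(2\epsilon/\sigma)\log s\le1$ for all $s\in[1,\kappa]$, which gives the result. ∎

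Since our bounds determine the tolerance only up to a constant factor, the exponent of $\kappa$ should be read as $1-\Theta(\epsilon/\sigma)$. When the tolerance is comparable to the noise, full normalization removes the dependence on $\kappa$. As $\epsilon/\sigma\to0$, the dependence becomes almost linear for every stateless method. This includes methods that normalize one sample by an independent one in order to avoid bias.

## 5 Conclusion

For ordered families of smooth problems with bounded variance, we have determined what stateless methods with fixed parameters can achieve. Any such method is matched, in all regimes simultaneously and up to a factor depending only on its number of samples, by an SG step with a carefully chosen length. SG, fully normalized steps, and TRish are the solutions of one minimax problem under different kinds of uncertainty. The analysis confirms the claim of [7] that TRish is less sensitive than SG to problem parameters, and it gives the size of that advantage.

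Three questions remain open. The factor $m^3$ in Corollary 3.10 is unlikely to be sharp. The lower bound does not cover nonlinear rules that vary with the iteration counter. Finally, we have not determined the analogue of (1.1) for heavy-tailed noise or for variance that grows with the gradient norm.
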